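# Who Shares First: Payment Lotteries and the Cost of Starting a Cascade in P2P File-Sharing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the demand model of Salek, Shayandeh and Kempe, peers who share a file divide the download requests among themselves, and each peer privately weighs its load against a payment. Serving all requests costs the total demand $D$, but a peer who shares early may have to carry its whole neighborhood. We ask by what factor the payments must exceed $D$ for nearly everyone to end up sharing. We assume that upload costs are one per unit, that values for money are independent and uniform on $[0,1]$, and that offers are posted once, with no minimum, before anyone shares.

We determine the worst-case factor up to a doubly logarithmic term. Let $\Delta$ be the demand-weighted average degree, and fix $\varepsilon\in(0,1)$. In every network, offers totaling $O(D\log\Delta\,(\log\log\Delta)^2)$ achieve in expectation a $1-\varepsilon$ fraction of the maximum of any given non-negative monotone submodular welfare function. The offers are drawn from a simple heavy-tailed lottery. On some networks, any posted offers that make a constant fraction of the peers share in expectation must pay $\Omega(D\log\Delta\log\log\Delta)$. This is asymptotically more than sequential offers need.

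For unweighted networks, the worst-case factor is $\Theta(\log\Delta)$. Offers determined by a peer's degree need a factor $\Omega(\Delta)$ on every regular unweighted network with equal demands.

## 1 Introduction

Sharing a file in a peer-to-peer (P2P) system becomes cheaper when others share it too, because requests are then spread over more machines. Salek, Shayandeh and Kempe [15] captured this effect in their *demand model*. An operator offers each peer a payment. A peer starts sharing once its private value for that payment covers its load, which lowers the loads of others and may lead them to share as well.

The main theorem of [15] shows that expected welfare has diminishing returns in the payments. It assumes that each peer is offered enough to serve the entire demand alone, so with $n$ peers the offers total at least $n$ times the cost of the service. The experiments of [15] use payments that depend on degrees, and favor payments roughly proportional to the degree. Neither part says how much money is needed.

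This question is the subject of the present paper: *how large a multiple of the bandwidth cost must the operator spend so that nearly all peers share?*

If the operator could watch peers respond, it could recruit them one at a time at falling prices, and the multiple would be a harmonic sum. Offers posted in advance face a further difficulty. An early peer may refuse, which leaves later peers with more load than their offers anticipated, so that they refuse in turn. In an arbitrary weighted network, such failures can begin anywhere and at any stage.

We show that a logarithmic multiple nearly suffices all the same. Suppose that upload costs are equal, and let $\Delta$ be the demand-weighted average degree. For a fixed target fraction of sharing peers, we prove the following in Section 3.

1. In every network, a multiple of $O(\log\Delta\,(\log\log\Delta)^2)$ suffices. The offers come from independent lotteries, in which an offer of size at least $y$ has probability proportional to $1/y$, up to a cap.
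2. If the positive connection weights of each peer are within a constant factor of one another, then $O(\log\Delta)$ suffices.
3. On a hierarchical network, every choice of posted offers needs a multiple of $\Omega(\log\Delta\log\log\Delta)$.

In Section 4, we show that the second bound is tight. We also compare with sequential offers, which need only $O(\log\Delta)$, and with degree-based offers, which can need $\Omega(\Delta)$. The appendix shows that equal costs matter: without them, the offers may have to total $\Omega(n)$ times the bandwidth cost. A factor of $\log\log\Delta$ between the first and third results remains open.

### 1.1 Related Work

*Influence maximization.* Kempe, Kleinberg and Tardos [11] and Mossel and Roch [12] established submodularity for cascades with random thresholds. Continuous incentives are treated in [15], by Demaine et al. [8], and by Chen, Wu and Yu [6]. This line of work uses diminishing returns to approximate the best use of a given budget. We bound the necessary budget itself, and we do not use submodularity of the cascade. For known thresholds, Cordasco et al. [7] study the cheapest incentives that activate a whole graph, and Ackerman, Ben-Zwi and Wolfovitz [1] bound seed sets using a random order.

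*Divide and conquer.* The idea of paying a few agents well, so that others join for less, is developed by Segal [16], Winter [17], and Bernstein and Winter [5], for known preferences. Closest in spirit is the work of Halac, Lipnowski and Rappoport [9]. They show that dispersed prices protect a seller against bad equilibria in a large population of privately informed buyers. The idea of dispersing offers belongs to this literature. What we add is a guarantee for arbitrary finite networks, where individual refusals do not average out, and a proof that these refusals raise the order of the cost.

*Cost sharing.* Loads in the demand model are cross-monotone cost shares in the sense of Moulin and Shenker [13]. The harmonic sums in Section 4 are familiar from Rosenthal's potential [14] and from fair cost-sharing games [3]; we include them as benchmarks. Balcan, Blum and Mansour [4] steer such games by advising a random set of players. Anagnostides et al. [2] design payments for contributors with private costs. In their model, costs do not depend on who else participates, while payments do.

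## 2 Models and Preliminaries

### 2.1 The Demand Model

There is a set $V$ of $n$ peers. Peer $v$ has demand $d_v\ge0$, and $D=\sum_v d_v>0$. A non-negative matrix $P=(p_{v,u})$ gives the quality of the connections. We assume that each neighborhood $N(v)=\{u:p_{v,u}>0\}$ is non-empty. The network is *unweighted* if all entries of $P$ are 0 or 1.

Each peer splits its demand among the sharing peers in proportion to its row of $P$. If $u$ shares alongside a set $S$, its *load* is therefore

$$
\ell_u(S)=\sum_{v:\,u\in N(v)} d_v\,\frac{p_{v,u}}{\sum_{w\in S\cup\{u\}}p_{v,w}} .
$$

Loads are non-negative and have two further properties.

- **(L1)** $\ell_u(S)$ is non-increasing in $S$, and does not depend on whether $u\in S$.
- **(L2)** $\sum_{u\in S}\ell_u(S)\le D$ for every $S$.

Let $M_u=\ell_u(\emptyset)$ be the largest possible load of $u$. We write

$$
\Delta=\frac1D\sum_u M_u=\frac1D\sum_v d_v|N(v)|\le n,
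\qquad
\Lambda=2+\log_2(1+\Delta).
$$

Except in the appendix, every peer has cost 1 per unit of load. Peer $u$ values a unit of money at $\lambda_u$. The $\lambda_u$ are independent, uniform on $[0,1]$, and unknown to the operator.

### 2.2 Offers, Sharing Process, and Objective

The operator posts offers $\pi_u\ge0$. We do not impose the floor $\pi_u\ge D$ of [15]. The *sharing process* is

$$
S_0=\emptyset,\qquad S_{t+1}=\{u:\lambda_u\pi_u\ge\ell_u(S_t)\}.
$$

By (L1), these sets increase to a fixed point $V^+$. This set is contained in every other fixed point, and it is monotone in the numbers $\lambda_u\pi_u$.

The *budget* is $\sum_u\pi_u$. Only peers who share are paid, so the *expected payment*

$$
\mathrm{Pay}=\sum_u\pi_u\Pr[u\in V^+]
$$

is at most the budget. The upper bounds of Section 3 apply to the budget, and its lower bound applies to the expected payment.

A *welfare function* $W$ is a non-negative, monotone, submodular function on subsets of $V$. The main example is $W(S)=|S|$. The other three objectives listed in [15] also qualify.

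### 2.3 Other Models

For comparison, we consider *sequential offers*. Here the operator approaches each peer once, and may base the offer on all earlier responses. The peer accepts if $\lambda_u\pi_u\ge\ell_u(S)$, where $S$ is the set of peers who have accepted so far.

## 3 Theoretical Analysis of Posted Offers

Our main results are the following three theorems. All implicit constants are absolute.

**Theorem 1.** *For every network with unit costs, every welfare function $W$, and every $\varepsilon\in(0,1)$, there are deterministic posted offers with $\mathbb E[W(V^+)]\ge(1-\varepsilon)W(V)$ and budget*

$$
O\!\left(\frac D\varepsilon\,\Lambda\,\log^2\frac\Lambda\varepsilon\right).
$$

**Theorem 2.** *Suppose in addition that the positive entries within each row of $P$ differ by a factor of at most $\rho$. Then the same guarantee can be achieved with budget*

$$
O\!\left(\frac D\varepsilon\,\Lambda\,(1+\log\rho)\right).
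$$

**Theorem 3.** *For every even $h\ge4$, there is a network on $n=4^h$ peers, with symmetric $P$, unit demands, unit costs, and $D=\Delta=n$, in which all posted offers satisfy*

$$
\mathrm{Pay}\ \ge\ \frac{h\ln h}{128}\,\bigl(\mathbb E|V^+|-\eta_h n\bigr).
$$

*Here $\eta_h$ depends only on $h$, and tends to $0$ as $h\to\infty$.*

The inequality in Theorem 3 is linear, so it also holds for randomized offers.

Both upper bounds use the following scheme. It is specified by *strengths* $a_u>0$. We write $a(T)=\sum_{u\in T}a_u$ and $A=a(V)$, and always assume $A\ge D$.

**Definition 4 (Payment Lottery).** Draw $\tau_u$ independently and uniformly from $(0,1]$, and offer

$$
\pi_u=\min\{3a_u/\tau_u,\ 2M_u+6a_u\}.
$$

For $W(S)=|S|$, all strengths will be equal. The lottery for $u$ then uses no information about the network beyond $n$, $D$, $\Delta$ and $M_u$.

For the analysis, we merge the randomness of $\tau_u$ and $\lambda_u$ into one variable.

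**Definition 5 (Clock Model).** Each peer draws $\theta_u$ independently and uniformly from $(0,1]$. Starting from $S=\emptyset$, peer $u$ joins $S$ whenever

$$
\theta_u\le\frac{a_u}{a_u+\ell_u(S)}.
$$

The final set is denoted by $U$.

Section 3.1 reduces the lottery to the Clock Model and sets up a way to explore that model. Sections 3.2 and 3.3 bound the total strength of the peers outside $U$, and Section 3.4 deduces Theorems 1 and 2. Section 3.5 proves Theorem 3.

**Remark.** The proof of Theorem 1 uses only non-negativity, (L1) and (L2), with $\Delta=\sum_uM_u/D$. It thus applies to every cross-monotone cost-sharing rule that never collects more than $D$.

### 3.1 Exploring the Clock Model

By Jensen's inequality and $A\ge D$,

$$
\sum_u a_u\bigl(2+\log_2(1+M_u/a_u)\bigr)\ \le\ A\bigl(2+\log_2(1+\Delta D/A)\bigr)\ \le\ A\Lambda. \tag{1}
$$

**Lemma 6.** *The expected budget of the lottery is at most $3A\Lambda$. Its sharing process can be coupled with the Clock Model so that $U\subseteq V^+$.*

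*Proof.* Fix a peer and drop its index. Put $b=3a$ and $\bar\pi=2M+2b$. Then

$$
\mathbb E[\pi]=b\bigl(1+\ln(\bar\pi/b)\bigr)\le3a\bigl(2+\log_2(1+M/a)\bigr),
$$

so the first claim follows from (1).

For $0<y\le M$, we have

$$
\Pr[\lambda\pi\ge y]=\int_{y/\bar\pi}^1\min\{1,\lambda b/y\}\,d\lambda .
$$

We show that this is at least $a/(a+y)$. If $y\ge b$, the integral equals

$$
\frac b{2y}\Bigl(1-\frac{y^2}{\bar\pi^2}\Bigr)\ge\frac{3b}{8y}\ge\frac a{a+y}.
$$

If $y<b$, put $s=y/b$. The integral then equals

$$
1-\frac y{2b}-\frac{by}{2\bar\pi^2}\ \ge\ 1-\frac{5s}8\ \ge\ \frac1{1+3s}=\frac a{a+y}.
$$

The Clock Model is the sharing process with $\lambda\pi$ replaced by $\zeta=a(1-\theta)/\theta$, and $\Pr[\zeta\ge y]=a/(a+y)$. Hence $\min\{\lambda\pi,M\}$ stochastically dominates $\min\{\zeta,M\}$. Truncation at $M$ changes no decision. Coupling these variables independently for each peer gives $U\subseteq V^+$. ∎

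The next lemma turns (L2), which concerns peers who share, into a bound that also covers peers who do not.

**Lemma 7.** *Fix disjoint sets $S,T$. Let $R\subseteq T$ contain each $u\in T$ independently, with probability at least $r_u$. Then*

$$
\sum_{u\in T}r_u\,\mathbb E[\ell_u(S\cup R)]\le D .
$$

*Proof.* By (L1), $\ell_u(S\cup R)$ is independent of the event $u\in R$. The sum is therefore at most $\mathbb E\sum_{u\in R}\ell_u(S\cup R)$, which is at most $D$ by (L2). ∎

We cannot apply Lemma 7 to $U$ itself, because membership in $U$ is correlated across peers. Instead, we reveal the $\theta_u$ gradually.

An *exploration* maintains a set $S$, initially empty, and a number $t_u$ for each $u\notin S$, initially 0. It may *test* a peer $u\notin S$ at any threshold $t$ with

$$
t_u<t\le\frac{a_u}{a_u+\ell_u(S)} .
$$

If $\theta_u\le t$, the test succeeds and $u$ is added to $S$. Otherwise, we set $t_u=t$. Several peers may be tested at once, and the choice of tests may depend on earlier outcomes. Our explorations make a bounded number of tests.

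By (L1) and induction, $S\subseteq U$ at all times. Given the history, the $\theta_u$ for $u\notin S$ are independent and uniform on $(t_u,1]$. In particular, a test succeeds with probability at least $t-t_u$.

Call a peer $u\notin S$ *overloaded* if $\ell_u(S)>a_u/2$. It suffices to control these peers.

**Lemma 8.** *Suppose that an exploration ends with $t_u\le1/2$ for all $u\notin S$, and let $Z$ be the set of peers overloaded at that time. Then*

$$
\mathbb E[a(V\setminus U)]\le\mathbb E[a(Z)]+6D .
$$

*Proof.* Condition on the history, and let $T=V\setminus(S\cup Z)$. Every $u\in T$ may be tested at $2/3$, and succeeds with probability $(2/3-t_u)/(1-t_u)\ge1/3$. Let $R\subseteq U$ be the set of successes. Lemma 7 gives $\sum_{u\in T}\mathbb E[\ell_u(S\cup R)]\le3D$.

If $u\in T\setminus U$, then

$$
\theta_u>\frac{a_u}{a_u+\ell_u(S\cup R)}\ge1-\frac{\ell_u(S\cup R)}{a_u}.
$$

The right side is independent of $\theta_u$, whose conditional density is at most 2. Hence $a_u\Pr[u\notin U]\le2\,\mathbb E[\ell_u(S\cup R)]$. Summing over $T$ proves the lemma. ∎

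### 3.2 Arbitrary Networks

Lemma 7 implies that testing a large group halves the load bounds of most of its members. Those members can then be tested at higher thresholds. Discarding the others after each halving would cost an additional factor of $\Lambda$.

We avoid this loss by setting the others aside until enough of them have accumulated to relieve one another. The resulting pools are arranged like the digits of a binary counter.

**Proposition 9.** *In every network, and for every integer $q\ge1$,*

$$
\mathbb E[a(V\setminus U)]\le(16q^2+6)D+2^{-q}A\Lambda .
$$

*Proof.* We describe an exploration. Each $u\notin S$ has an integer *level* $j\ge0$. Each peer of positive level belongs to one of the *pools* $Q_1,\dots,Q_{q+1}$. We maintain two invariants.

1. A peer $u$ of level $j$ has $\ell_u(S)\le2^{j-1}a_u$.
2. A peer $u\in Q_i$ of level $j$ has $t_u\le2^{-j-1}\bigl(1+\frac{i-1}q\bigr)$.

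The initial level $J_u$ is the least $j\ge0$ with $M_u\le2^{j-1}a_u$. All peers of positive level start in $Q_1$. Since $J_u\le2+\log_2(1+M_u/a_u)$, inequality (1) gives

$$
\sum_ua_uJ_u\le A\Lambda. \tag{2}
$$

As long as some $i\le q$ has $a(Q_i)\ge16qD$, take the least such $i$ and perform a *round* on $Q_i$. Let $T$ be the current content of $Q_i$, and empty the pool. Test all $u\in T$ at once, using the threshold $2^{-j-1}(1+i/q)$ for a peer of level $j$. These tests are allowed, because for $j\ge1$,

$$
2^{-j-1}(1+i/q)\le2^{-j}\le\frac1{1+2^{j-1}}\le\frac{a_u}{a_u+\ell_u(S)} .
$$

Let $R$ be the set of successes, so that $S$ becomes $S\cup R$. A peer $u\in T\setminus R$ of level $j$ is treated as follows.

- If $\ell_u(S\cup R)\le2^{j-2}a_u$, its level becomes $j-1$. It enters $Q_1$ if this level is positive.
- Otherwise, it keeps its level and enters $Q_{i+1}$.

Both invariants are preserved. In the first case, this uses $t_u\le2^{-j}=2^{-(j-1)-1}$. Peer $u$ is tested at most $qJ_u$ times, so the exploration ends, and no threshold exceeds $1/2$.

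Let $F$ be the set of peers that enter $Q_{i+1}$ in a round. By the second invariant, a peer of level $j$ succeeds with probability at least $r_u=2^{-j-1}/q$. Every $u\in F$ satisfies

$$
r_u\,\ell_u(S\cup R)>\frac{2^{-j-1}}q\cdot2^{j-2}a_u=\frac{a_u}{8q}.
$$

Applying Lemma 7 conditionally on the history before the round, we obtain

$$
\mathbb E[a(F)\mid\text{history}]\le8qD\le\tfrac12\,a(T). \tag{3}
$$

Let $f_i$ be the expected total strength that ever enters $Q_i$, counted with multiplicity and including the initial content. Each entry into $Q_i$ takes part in at most one round on $Q_i$. Summing (3) over these rounds gives $f_{i+1}\le f_i/2$. A peer enters $Q_1$ at most once per positive level, so $f_1\le A\Lambda$ by (2). Thus $f_{q+1}\le2^{-q}A\Lambda$.

At the end, each of $Q_1,\dots,Q_q$ has strength less than $16qD$. Peers of level 0 are not overloaded, so

$$
\mathbb E[a(Z)]\le16q^2D+2^{-q}A\Lambda .
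$$

Lemma 8 completes the proof. ∎

### 3.3 Networks with Comparable Weights

When the weights in a row are comparable, what matters is how many neighbors share, and much less which ones. A supermartingale then replaces the pools.

**Proposition 10.** *Under the hypothesis of Theorem 2, let $\kappa=1+\lfloor\log_2\rho\rfloor$. Then $\mathbb E[a(V\setminus U)]\le38\kappa D$.*

*Proof.* As long as some $u\notin S$ has

$$
t_u<\min\Bigl\{\frac12,\ \frac{a_u}{a_u+\ell_u(S)}\Bigr\},
$$

test one such peer at this minimum. Each peer is tested at most once for each value of $S$, so the exploration ends. At that time, every overloaded peer has $t_u\ell_u(S)\ge\min\{a_u/4,\,a_u/3\}$. Hence

$$
a(Z)\le4\sum_{u\notin S}t_u\ell_u(S). \tag{4}
$$

For a fixed set $C\subseteq V$, define

$$
\sigma_C=\sum_{u\in C\setminus S}t_u,\qquad\nu_C=|C\cap S|,\qquad\Phi_C=e^{\sigma_C/2}\,2^{-\nu_C}.
$$

Consider a test of $u\in C$ at threshold $t_u+x$, with success probability $r\ge x$. Failure multiplies $\Phi_C$ by $e^{x/2}$, and success multiplies it by at most $1/2$. The expected multiplier is at most

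$$
(1-r)e^{x/2}+\frac r2\le e^{x/2}\Bigl(1-\frac r2\Bigr)\le1 .
$$

Thus $\mathbb E[\Phi_C]\le1$ at the end. Since $\sigma_C=2\ln\Phi_C+2\nu_C\ln2\le2\Phi_C+2\nu_C$, it follows that

$$
\mathbb E\Bigl[\frac{\sigma_C}{1+\nu_C}\Bigr]\le4. \tag{5}
$$

Partition each $N(v)$ into at most $\kappa$ classes, within which the weights $p_{v,u}$ differ by a factor of at most 2. If $C$ is such a class, a peer $u\in C\setminus S$ would receive at most a $2/(1+\nu_C)$ fraction of $d_v$. By (4) and (5),

$$
\mathbb E[a(Z)]\le8\sum_vd_v\sum_{\text{classes }C\text{ of }N(v)}\mathbb E\Bigl[\frac{\sigma_C}{1+\nu_C}\Bigr]\le32\kappa D .
$$

Now apply Lemma 8. ∎

### 3.4 From Strengths to Social Welfare

*Proof of Theorems 1 and 2.* We may assume $W(V)>0$. Add the peers in any fixed order, and let $w_u$ be the increase in $W$ when $u$ is added. Then $\sum_uw_u=W(V)-W(\emptyset)\le W(V)$. Submodularity gives $W(S)\ge W(\emptyset)+\sum_{u\in S}w_u$, and therefore

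$$
W(V)-W(S)\le\sum_{u\notin S}w_u .
$$

Choose the strengths proportional to $w_u+W(V)/n$, with total $A$. Then $a_u/A\ge w_u/(2W(V))$, so for every $S$,

$$
1-\frac{W(S)}{W(V)}\le\frac{2\,a(V\setminus S)}A. \tag{6}
$$

Let $\delta=\varepsilon/12$. For Theorem 1, take $q=\lceil\log_2(\Lambda/\delta)\rceil$ and $A=22q^2D/\delta$. For Theorem 2, take $A=19\kappa D/\delta$. By Lemma 6 and Proposition 9 or 10, respectively, $\mathbb E[a(V\setminus V^+)]\le2\delta A$. By (6), the expected relative loss in welfare is at most $4\delta$.

It remains to fix the offers. Both the budget and the expected relative loss given the offers are non-negative functions of $(\tau_u)_u$. By Markov's inequality, with probability at least $1/3$ the former is at most $9A\Lambda$ and the latter is at most $12\delta=\varepsilon$. Any such outcome of the lottery gives the required offers. ∎

### 3.5 A Lower Bound for Hierarchical Networks

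Place the $n=4^h$ peers at the leaves of a complete 4-ary tree. A *block* of height $k$ is the set of $4^k$ leaves below a vertex of height $k$. Let $T_k(v)$ be the block of height $k$ containing $v$. Set $d_v=1$ and

$$
p_{v,u}=n^{-k},\qquad\text{where $k$ is least such that }u\in T_k(v).
$$

Peers thus strongly prefer nearby sources.

The idea is that each block needs a first sharer of its own. A peer depends on about $h$ nested blocks, so most of them must fail only rarely. This takes offers worth an order of $\ln h$ first sharers at a typical height.

Fix the offers. Let $K=\{h/2+1,\dots,h\}$ and $\ln^+x=\ln\max\{1,x\}$, and define

$$
g_k(v)=\sum_{u\in T_k(v)}\ln^+\frac{2\pi_u}{4^k},\qquad G(v)=\sum_{k\in K}g_k(v).
$$

Let $I_k(v)=\{u\in T_k(v):\pi_u>4^k/2\}$ be the set of peers that contribute to $g_k(v)$.

**Lemma 11.** *If $G(v)\le\frac18h\ln h$, then*

$$
\Pr[v\in V^+]\le\gamma_h:=\exp\Bigl(-\frac{\sqrt h}{4\lceil\ln h\rceil}\Bigr).
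$$

*Proof.* Let $T$ be a block of height $k$, and let $v',u\in T$. Then $p_{v',u}\ge n^{-k}$, while $\sum_{w\notin T}p_{v',w}\le n^{-k}$. Hence $\ell_u(S)\ge4^k/2$ whenever $S\cap T=\emptyset$.

Call $T$ *cold* if $\lambda_u\pi_u<4^k/2$ for all $u\in T$. No peer in a cold block ever shares. The block $T_k(v)$ is cold with probability $e^{-g_k(v)}$. Up to a null set, this event depends only on the $\lambda_u$ with $u\in I_k(v)$.

By the hypothesis, at least $h/4$ heights $k\in K$ have $g_k(v)\le\frac12\ln h$. Among them, select at least $h/(4\lceil\ln h\rceil)$ heights that pairwise differ by at least $\ln h$.

Suppose that $k<k'$ are selected and $u\in I_k(v)\cap I_{k'}(v)$. Then $2\pi_u>4^{k'}$, so $g_k(v)\ge(k'-k)\ln4>\ln h$, a contradiction. The selected blocks are therefore cold independently, each with probability at least $h^{-1/2}$. The probability that none is cold is at most $\gamma_h$. ∎

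The operator pays only for accepted offers. We must therefore show that the offers counted in $G(v)$ are accepted often enough. Let $E_v$ be the event that in every block containing $v$, at least a $1/h$ fraction of the peers belong to $V^+$. Considering the block $\{v\}$ shows that $E_v$ implies $v\in V^+$.

**Lemma 12.** *(a) $\sum_v\Pr[E_v]\ge\mathbb E|V^+|-n/h$.*

*(b) If $k\in K$ and $u\in I_k(v)$, then $\Pr[u\in V^+]\ge\frac14\Pr[E_v]$.*

*Proof.* For (a), consider the maximal blocks in which less than a $1/h$ fraction of the peers share. They are disjoint, so together they contain at most $n/h$ sharing peers. Every $v$ for which $E_v$ fails lies in one of them.

For (b), suppose that $E_v$ holds. The peers in $T_{k-1}(u)$ contribute at most $4^{k-1}$ to $\ell_u(V^+)$. For $k\le k'\le h$, we have $T_{k'}(u)=T_{k'}(v)$. A peer in $T_{k'}(u)\setminus T_{k'-1}(u)$ gives every member of $T_{k'}(u)$ at least the weight that it gives $u$. It thus sends $u$ at most

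$$
\frac1{|V^+\cap T_{k'}(v)|}\le\frac h{4^{k'}}
$$

units of demand. Each of the at most $h/2$ values of $k'$ therefore contributes at most $h$. Since $4^{k-1}\ge2^h\ge h^2$,

$$
\ell_u(V^+)\le4^{k-1}+\frac{h^2}2\le\frac34\cdot\frac{4^k}2<\frac34\,\pi_u .
$$

So $u\in V^+$ whenever $E_v$ holds and $\lambda_u\ge3/4$. Both events are increasing in the independent variables $(\lambda_w)_w$. Harris's inequality [10] states that increasing events under a product measure are non-negatively correlated, which gives (b). ∎

*Proof of Theorem 3.* For a peer with $\pi_u>0$, put $s_k=4^k/(2\pi_u)$. Using $\ln x\le\sqrt x$ and summing a geometric series,

$$
\sum_{k\in K}4^k\ln^+\frac{2\pi_u}{4^k}\le2\pi_u\sum_{k:\,s_k<1}\sqrt{s_k}\le4\pi_u .
$$

Each $u$ lies in $T_k(v)$ for exactly $4^k$ peers $v$. Together with Lemma 12(b), this yields

$$
\mathrm{Pay}\ \ge\ \frac14\sum_v\sum_{k\in K}\sum_{u\in T_k(v)}\Pr[u\in V^+]\,\ln^+\frac{2\pi_u}{4^k}\ \ge\ \frac1{16}\sum_vG(v)\Pr[E_v].
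$$

By Lemma 11, the peers with $G(v)\le\frac18h\ln h$ contribute at most $\gamma_hn$ to $\sum_v\Pr[E_v]$. By Lemma 12(a), the remaining peers contribute at least $\mathbb E|V^+|-n/h-\gamma_hn$. The theorem follows with $\eta_h=1/h+\gamma_h$. ∎

## 4 Comparison of Payment Schemes

We now compare the lottery with other schemes. Costs are 1 per unit, and the goal is $\mathbb E|V^+|\ge(1-\varepsilon)n$.

**Degree-based offers.** Consider any symmetric unweighted network with unit demands and $|N(v)|=\Delta$ for all $v$. A rule determined by the degree gives all peers the same offer $\pi$. Since $M_u=\Delta$, nobody shares if $\pi<\Delta$. Hence

$$
\mathrm{Pay}\ge\Delta\,\mathbb E|V^+| .
$$

On the same network, Theorem 2 spends $O(\Lambda/\varepsilon)$ per peer. Treating peers of equal degree differently thus reduces the overhead from linear to logarithmic in $\Delta$. This comparison is asymptotic; our constants give no improvement at the small degrees simulated in [15].

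**The logarithm is necessary.** Let all demands and all entries of $P$ equal 1, so that $D=\Delta=n$. List the sharing peers in the order in which they join, breaking ties arbitrarily. The $j$th one joins at a load of at least $n/j$, so its offer is at least $n/j$. Writing $H_j$ for the $j$th harmonic number, and using that $H_j/j$ decreases, we get

$$
\mathrm{Pay}\ge n\,\mathbb E\bigl[H_{|V^+|}\bigr]\ge H_n\,\mathbb E|V^+| .
$$

Theorem 2 is therefore tight for fixed $\varepsilon$ and $\rho$. The same argument applies to sequential offers.

**Sequential offers.** In an arbitrary network, approach the peers in uniformly random order, and offer $\ell_u(S)/\varepsilon$. A peer with $M_u=0$ accepts for free. Any other peer accepts exactly when $\lambda_u\ge\varepsilon$. So the goal is met, and the set of accepting peers is independent of the order.

Fix $v$, and condition on the set of the first $j$ accepting peers in $N(v)$. Each is equally likely to be the last of them, and their shares of $d_v$ at that moment sum to 1. The $j$th one thus has expected share $1/j$ when it accepts. By Jensen's inequality,

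$$
\mathrm{Pay}\le\frac1\varepsilon\sum_vd_vH_{|N(v)|}\le\frac D\varepsilon\,(1+\ln\Delta).
$$

Together with Theorem 3, this shows that having to post offers in advance can cost a factor of $\Omega(\log\log n)$.

For fixed $\varepsilon$, the worst-case values of $\mathrm{Pay}/D$ are as follows.

| Offers | Networks | Lower bound | Upper bound |
|---|---|---|---|
| Sequential | arbitrary | $\Omega(\log\Delta)$ | $O(\log\Delta)$ |
| Posted | unweighted | $\Omega(\log\Delta)$ | $O(\log\Delta)$ |
| Posted | arbitrary | $\Omega(\log\Delta\log\log\Delta)$ | $O(\log\Delta\,(\log\log\Delta)^2)$ |

## 5 Conclusions

With equal upload costs, an operator can reach any fixed level of expected participation below 1 at a nearly logarithmic multiple of the bandwidth cost. It needs to know neither the peers' values for money nor the weights of their connections.

The main open question is the remaining factor of $\log\log\Delta$. Proposition 9 pays a factor $q$ twice: once for dividing each range of thresholds into $q$ tests, and once for leaving $q$ pools partly full. We suspect that Theorem 3 gives the correct order, but have not proved it. We have also not optimized the dependence on $\varepsilon$.

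A second question concerns limited adaptivity. Fully sequential offers remove the doubly logarithmic factors. It would be useful to know whether a constant number of rounds of offers already does so.

## References

[1] E. Ackerman, O. Ben-Zwi, and G. Wolfovitz. Combinatorial model and bounds for target set selection. *Theoretical Computer Science*, 2010.

[2] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, and W. Zheng. Compensation design. arXiv:2607.14438, 2026.

[3] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing*, 2008.

[4] M.-F. Balcan, A. Blum, and Y. Mansour. Improved equilibria via public service advertising. *SODA*, 2009.

[5] S. Bernstein and E. Winter. Contracting with heterogeneous externalities. *American Economic Journal: Microeconomics*, 2012.

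[6] W. Chen, R. Wu, and Z. Yu. Scalable lattice influence maximization. arXiv:1802.04555, 2018.

[7] G. Cordasco, L. Gargano, A. Rescigno, and U. Vaccaro. Optimizing spread of influence in social networks via partial incentives. *SIROCCO*, 2015.

[8] E. Demaine, M. Hajiaghayi, H. Mahini, D. Malec, S. Raghavan, A. Sawant, and M. Zadimoghaddam. How to influence people with partial incentives. *WWW*, 2014.

[9] M. Halac, E. Lipnowski, and D. Rappoport. Pricing for coordination. Working paper.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[12] E. Mossel and S. Roch. On the submodularity of influence in social networks. *STOC*, 2007.

[13] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 2001.

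[14] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.

[15] M. Salek, S. Shayandeh, and D. Kempe. You share, I share: Network effects and economic incentives in P2P file-sharing systems. arXiv:1107.5559, 2011.

[16] I. Segal. Coordination and discrimination in contracting with externalities: divide and conquer? *Journal of Economic Theory*, 2003.

[17] E. Winter. Incentives and discrimination. *American Economic Review*, 2004.

## Appendix: A Linear Lower Bound under Unequal Costs

The model of [15] allows peer $u$ to have cost $c_u$ per unit of load, so that it shares when $\lambda_u\pi_u\ge c_u\ell_u(S)$. Multiplying each offer by $c_u$ shows that Theorems 1 and 2 still hold, with the budgets multiplied by $\max_uc_u$. One might hope to replace $D\max_uc_u$ by the actual cost of full participation, $\sum_uc_u\ell_u(V)$. This is not possible.

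**Proposition 13.** *For every $m\ge2$, there is a network on $n=2m$ peers with unequal costs such that $\sum_uc_u\ell_u(V)\le2m$, while all posted offers with budget at most $m^2/3$ give $\mathbb E|V^+|<0.53\,n$.*

*Proof.* There are $m$ *cheap* peers, with cost 1 and demand 1, and $m$ *expensive* peers, with cost $m^3$ and demand 0. Set $p_{v,v}=1$ for all $v$, and $p_{v,u}=m^{-4}$ when $v$ is cheap and $u$ is expensive. All other entries are 0. Under full participation, each peer incurs cost at most 1.

As long as some cheap peer is not sharing, an expensive peer who joins would receive at least $1/m$ of that peer's demand. This costs at least $m^2$, which exceeds the budget. So no expensive peer joins before all cheap peers have joined.

Until an expensive peer joins, each cheap peer faces load exactly 1. An expensive peer can therefore share only if $\lambda_v\pi_v\ge1$ for all cheap $v$. This has probability 0 if some cheap peer has $\pi_v\le1$. Otherwise, by the inequality of arithmetic and harmonic means, its probability is

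$$
\prod_{v\text{ cheap}}\Bigl(1-\frac1{\pi_v}\Bigr)\le\exp\Bigl(-\frac{m^2}{\sum_{v\text{ cheap}}\pi_v}\Bigr)\le e^{-3}.
$$

Hence $\mathbb E|V^+|\le(1+e^{-3})m<0.53\,n$. ∎
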